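\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=23mm,paper=a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\derr}{\mathsf{D}}
\newcommand{\perr}{\mathsf{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
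\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Short, Self-Contained Convergence Analysis\\ of Spectral Bundling with One Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The spectral bundle method USBS of Angell and McCallum solves semidefinite programs with equality and inequality constraints in $\cO(1/\varepsilon^3)$ iterations, and in $\cO(1/\varepsilon)$ iterations under strict complementarity.
Existing proofs of such rates count the descent steps, bound every run of null steps, and sum the bounds.
We replace this counting with one potential that decreases at every iteration.
Both rates then follow from a scalar recursion, and no convergence theorem for bundle methods or semidefinite error bound is imported.
The proof also gives primal accuracy $\varepsilon$, rather than $\sqrt\varepsilon$, in $\cO(1/\varepsilon^3)$ iterations, without the Slater and uniqueness assumptions originally made for this purpose.
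A $3\times3$ example shows that this last improvement cannot be combined with the $\cO(1/\varepsilon)$ count, even when all of the assumptions hold.
\end{abstract}

\section{Introduction}

Large semidefinite programs (SDPs) call for algorithms that avoid full eigendecompositions.
Spectral bundle methods~\cite{HR} need only a few extreme eigenvectors per iteration.
Angell and McCallum~\cite{AM} proposed such a method, Unified Spectral Bundling with Sketching (USBS), for SDPs that have both equality and inequality constraints.
Their main theorem~\cite[Theorem 3.1]{AM} bounds the number of iterations needed to reach a nearly feasible and nearly optimal primal-dual pair.

Their proof follows Ding and Grimmer~\cite{DingG} and rests on two substantial results.
One is the complexity theory of the proximal bundle method~\cite{DiazG}, which treats the algorithm as two nested loops.
The other is the error bound for linear matrix inequalities in terms of singularity degree~\cite{Sturm}.
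Further lemmas transfer dual accuracy to the primal iterate, but only at descent steps.

\paragraph{Contributions.}
We give a direct proof that uses neither result.
Let $h_t$ be the dual objective gap, and let $\delta_t$ be the difference between the current objective value and the value of the proximal subproblem.
With $\beta$ the descent parameter, the potential
\[
\Phi_t=\delta_t+\frac2\beta\,h_t
\qquad\text{satisfies}\qquad
\Phi_{t+1}\le\Phi_t-c\,\delta_t^2
\]
at null steps and descent steps alike.
Up to constants, $\delta_t$ is at least $\Phi_t^2$ in general and at least $\Phi_t$ under strict complementarity, and $\sqrt{\delta_t}$ bounds every error in the theorem.
Solving the recursion finishes the proof.
We never count steps of either kind, and we do not need to know that a descent step ever occurs.
The growth bound that strict complementarity provides is proved in one paragraph.

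The last sentence of \cite[Theorem 3.1]{AM} improves the primal accuracy from $\sqrt\varepsilon$ to $\varepsilon$ without naming an iteration count.
We prove it with the count $\cO(1/\varepsilon^3)$, which is the one that applies under its stated hypotheses.
We also show that it is false if read with the count $\cO(1/\varepsilon)$.
This counterexample is not needed for the convergence proof.

\section{Preliminaries}

\subsection{Semidefinite Programming}

We keep the setting of~\cite{AM}.
The data are a symmetric matrix $C\in\Sym^n$, a linear map $\cA:\Sym^n\to\RR^m$ with adjoint $\cA^*$, a vector $b\in\RR^m$, and a set $\cI\subseteq\{1,\dots,m\}$ of inequality indices with complement $\cI'$.
Put
\[
\cK:=\{z\in\RR^m: z_\cI\le b_\cI,\ z_{\cI'}=b_{\cI'}\},\qquad
\cY:=\{y\in\RR^m:y_\cI\ge0\}.
\]
The primal and dual problems are
\[
\max\{\ip CX: X\succeq0,\ \cA X\in\cK\}
\qquad\text{and}\qquad
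\min\{\ip by: y\in\cY,\ C-\cA^*y\preceq0\}.
\]
As in~\cite{AM}, \emph{strong duality} means that their solution sets $\cX_\star$ and $\cY_\star$ are nonempty and compact and that they have the same optimal value $p_\star$.
\emph{Strict complementarity} means that $\rank X_\star+\rank(C-\cA^*y_\star)=n$ for some $(X_\star,y_\star)\in\cX_\star\times\cY_\star$.
Unmarked norms are Euclidean or Frobenius norms.

Let $\mathfrak N(\cX_\star)$ be the largest trace of a primal solution, and fix a positive\footnote{Positivity is automatic unless $\cX_\star=\{0\}$. It is implicit in~\cite{AM}, since for $\alpha=0$ the objective $f$ ignores the matrix constraint.} penalty $\alpha\ge2\mathfrak N(\cX_\star)$.
Write
\[
\cX:=\{X\succeq0:\tr X\le\alpha\},\qquad \cL(X,y):=\ip CX+\ip{b-\cA X}y .
\]
The penalized dual objective, which we only evaluate on $\cY$, is
\[
f(y):=\ip by+\alpha\lambda(y)=\max_{X\in\cX}\cL(X,y),
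\qquad\text{where }\lambda(y):=\max\{\lambda_{\max}(C-\cA^*y),0\}.
\]
The maximum over $\cX$ is attained at $0$ or at $\alpha vv^\top$, where $v$ is any unit top eigenvector of $C-\cA^*y$.

\subsection{Proximal Bundle Method}

Fix $\rho>0$, $\beta\in(0,1)$ and $y_0\in\cY$.
Given a model $\hat f_t\le f$, iteration $t$ computes a candidate $z_t$ (called $\tilde y_{t+1}$ in~\cite{AM}) and its predicted decrease $d_t$:
\begin{equation}\label{eq:prox}
z_t:=\argmin_{y\in\cY}\ \hat f_t(y)+\frac\rho2\|y-y_t\|^2,
\qquad d_t:=f(y_t)-\hat f_t(z_t).
\end{equation}
If $f(y_t)-f(z_t)\ge\beta d_t$, the iteration is a \emph{descent step} and $y_{t+1}:=z_t$.
If not, it is a \emph{null step} and $y_{t+1}:=y_t$.
The model is updated in both cases.

\section{Unified Spectral Bundling}

This section recalls USBS, extracts the properties that the proof uses, and states the theorem.
Sketching changes how the primal iterate is stored but not the iteration, so it plays no role here.

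\subsection{Spectral Bundle Model}

The model is determined by a matrix $\bar X_t\succeq0$ and a matrix $V_t$ with $k_c+k_p$ orthonormal columns:
\[
\hat f_t(y):=\max_{X\in\widehat\cX_t}\cL(X,y),\qquad
\widehat\cX_t:=\{\eta\bar X_t+V_tSV_t^\top:\eta\ge0,\ S\succeq0\}\cap\cX .
\]
USBS solves \eqref{eq:prox} by finding a saddle point $(X_{t+1},z_t)$ of $\cL(X,y)+\frac\rho2\|y-y_t\|^2$ on $\widehat\cX_t\times\cY$.
Thus\footnote{In~\cite{AM} the constraint $y\in\cY$ is handled through a slack variable. Eliminating it gives the projection formula, which is also stated there.}
\begin{equation}\label{eq:saddle}
\hat f_t(z_t)=\cL(X_{t+1},z_t),\qquad
z_t=\proj_\cY\Big(y_t-\frac1\rho(b-\cA X_{t+1})\Big).
\end{equation}

\paragraph{Updating the model.}
Write $X_{t+1}=\eta\bar X_t+V_tSV_t^\top$, and let $R\succeq0$ be the part of $V_tSV_t^\top$ that belongs to the $k_p$ largest eigenvalues of $S$.
USBS sets $\bar X_{t+1}:=X_{t+1}-R$.
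It chooses $V_{t+1}$ so that its range contains the range of $R$ and $k_c\ge1$ leading eigenvectors of $C-\cA^*z_t$.
After every step, therefore, $\widehat\cX_{t+1}$ contains both $X_{t+1}=\bar X_{t+1}+R$ and a maximizer of $\cL(\cdot,z_t)$ over $\cX$.
This gives
\begin{equation}\label{eq:model}
\cL(X_{t+1},\cdot)\le\hat f_{t+1}\le f,\qquad \hat f_{t+1}(z_t)=f(z_t).
\end{equation}

\subsection{The Candidate Iterate}

Define
\[
s_t:=\rho(y_t-z_t),\qquad \ell_t(y):=\ip C{X_{t+1}}+\ip{s_t}y .
\]
Reading the projection in \eqref{eq:saddle} coordinate by coordinate, the vector $\nu:=b-\cA X_{t+1}-s_t$ satisfies $\nu_\cI\ge0$, $\nu_{\cI'}=0$ and $\ip\nu{z_t}=0$.
Since $\cL(X_{t+1},y)=\ell_t(y)+\ip\nu y$, it follows from \eqref{eq:saddle} and \eqref{eq:model} that
\begin{equation}\label{eq:cut}
\cA X_{t+1}+s_t\in\cK,\qquad
\ell_t\le\hat f_{t+1}\le f\ \text{ on }\cY,\qquad
d_t=f(y_t)-\ell_t(z_t).
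\end{equation}

\paragraph{Convergence Rate.}
We group the four errors of~\cite{AM} into a dual pair and a primal pair:
\begin{align*}
\derr_t&:=\max\big\{f(y_t)-f(y_\star),\ \lambda_{\max}(C-\cA^*y_t)\big\},\\
\perr_t&:=\max\big\{\dist(\cA X_t,\cK),\ |\ip b{y_t}-\ip C{X_t}|\big\}.
\end{align*}
Throughout, constants may depend on the data, the parameters and the initialization, but not on $t$ or $\varepsilon$.

\begin{theorem}\label{thm:main}
Assume strong duality, and run USBS with any $\rho>0$, $\beta\in(0,1)$, $k_c\ge1$, $k_p\ge0$ and positive $\alpha\ge2\mathfrak N(\cX_\star)$.
Then $X_t\succeq0$ and $y_t\in\cY$ for all $t$, and there is a constant $M$ such that the following hold for every $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] Some $t\le M/\varepsilon^3$ has $\derr_t\le\varepsilon$ and $\perr_t\le\varepsilon$.
\item[(b)] Under strict complementarity, every $t\ge M/\varepsilon$ has $\derr_t\le\varepsilon$ and $\perr_t\le\sqrt\varepsilon$.
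\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{app:main} contains the proof.
The statement covers the three assertions of \cite[Theorem 3.1]{AM}.
The first asks for $\derr_t\le\varepsilon$ and $\perr_t\le\sqrt\varepsilon$ within $\cO(1/\varepsilon^3)$ iterations, and follows from (a).
The second asks for the same within $\cO(1/\varepsilon)$ iterations under strict complementarity, and follows from (b).
The third asks for $\perr_t\le\varepsilon$ when Slater's condition holds and $y_\star$ is unique, and (a) provides this without either assumption.

\section{Tightness under Strict Complementarity}

One could read the third assertion as modifying the second as well, so that all the assumptions together would give $\perr_t\le\varepsilon$ within $\cO(1/\varepsilon)$ iterations.
That statement is false.
Theorem~\ref{thm:main}(b) gives $\perr_t\le\varepsilon$ within $\cO(1/\varepsilon^2)$ iterations, and this is the best possible bound.

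\begin{proposition}\label{prop:lower}
The SDP
\begin{equation}\label{eq:example}
\max\{-X_{33}:\ X\in\Sym^3,\ X\succeq0,\ X_{11}=1,\ X_{22}=1,\ -2X_{13}=0\}
\end{equation}
satisfies strong duality, strict complementarity, and the primal and dual Slater conditions, and its dual solution is unique.
There is a run of USBS on it, with parameters allowed by Theorem~\ref{thm:main}, and a constant $c>0$ such that $\dist(\cA X_t,\cK)\ge c/\sqrt{t+1}$ for all $t\ge0$.
\end{proposition}

\noindent The proof, in Appendix~\ref{app:lower}, uses the same potential.
The example also locates the problem in the original argument.
Lemma D.3 of~\cite{AM} claims that Slater's condition makes $f$ grow linearly away from $\cY_\star$.
In \eqref{eq:example}, however, $\cY_\star=\{0\}$, $p_\star=0$ and $f(u^2,0,u)=u^2$.

\section{Related Work}

\paragraph{Proximal bundle methods.}
The $\cO(1/\varepsilon^3)$ bound for the objective gap is due to Kiwiel~\cite{Kiwiel}.
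Under quadratic growth, Du and Ruszczy\'nski~\cite{DuR} proved an $\cO(\log(1/\varepsilon)/\varepsilon)$ bound, and D\'iaz and Grimmer~\cite{DiazG} removed the logarithm.
Recently, Liao and Zheng~\cite{LZ26} gave a modular double-loop analysis that allows constraints.
Lin and Zhang~\cite{LinZ} use $\delta_t$ as a potential along null steps and let it grow by a bounded factor at descent steps.
These analyses all count the two kinds of steps separately.

Our one-step estimates are versions of known ones.
The decrease of $\delta_t$ by a multiple of $\delta_t^2$ at a null step is in~\cite{DuR,DiazG}.
A derivation of null-step progress from Lipschitz continuity, and the selection of a good index in a window $[T,2T]$, appear in~\cite{LZ26}.
The estimate at descent steps is due to Ruszczy\'nski; see \cite[Lemma 3]{DuR}, which already implies that $\Phi_t$ does not increase at those steps.
What we add is the closed recursion for $\Phi_t$ over the whole run, which makes the counting unnecessary.
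It uses the fact that USBS keeps $X_{t+1}$ in the model after descent steps too, which the more general framework of~\cite{DiazG} does not require.

\paragraph{Spectral bundle methods.}
The method originates with Helmberg and Rendl~\cite{HR}, and Helmberg and Kiwiel~\cite{HK} added bounds on the dual variables.
Ding and Grimmer~\cite{DingG} proved the first two assertions of \cite[Theorem 3.1]{AM} for equality constraints.
For primal accuracy $\varepsilon$ under strong duality alone, their bound is $\cO(1/\varepsilon^6)$.
Liao and Zheng~\cite{LZ25} obtained $\cO(1/\varepsilon^3)$ for an average of the primal iterates of a closely related method.
Theorem~\ref{thm:main}(a) needs no averaging.

\paragraph{Error bounds.}
Quadratic growth under strict complementarity is well known~\cite{Sturm,DingU,DingG}, and we prove it only to keep the argument complete.
Our proof combines Hoffman's bound with a small move toward a relative interior point, a standard device in the study of linear regularity~\cite{BBL}.

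\section{Conclusion}

Both convergence rates of USBS follow from the inequality $\Phi_{t+1}\le\Phi_t-c\delta_t^2$.
Slater's condition and dual uniqueness are not needed for primal accuracy $\varepsilon$ in $\cO(1/\varepsilon^3)$ iterations, and they do not improve the worst-case primal rate under strict complementarity.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write $A\lesssim B$ if $A\le cB$ for a constant $c>0$.
In particular, $A\lesssim\sqrt A$ for any bounded nonnegative quantity $A$.
We use two textbook facts.

\begin{fact}\label{fact}
\emph{(i)} If a closed proper convex function on $\RR^m$ has a nonempty bounded set of minimizers, then all of its sublevel sets are bounded \emph{\cite[Corollary 8.7.1]{Rock}}.

\emph{(ii)} If $E$ is an affine map and the polyhedron $\cP=\{y\in\cY:E(y)=0\}$ is nonempty, then $\dist(y,\cP)\lesssim\|E(y)\|$ for $y\in\cY$ \emph{\cite{Hoffman}}.
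\end{fact}

\noindent The first lemma concerns only the SDP. Put $h(y):=f(y)-p_\star$.

\begin{lemma}\label{lem:growth}
On $\cY$, the function $h$ vanishes exactly on $\cY_\star$ and satisfies $h\ge\alpha\lambda/2\ge0$.
The set $\cY_0:=\{y\in\cY:f(y)\le f(y_0)\}$ is bounded.
Under strict complementarity, $\dist(y,\cY_\star)\lesssim\sqrt{h(y)}$ for $y\in\cY_0$.
\end{lemma}

\begin{proof}
Let $Z(y):=\cA^*y-C$ and $W(y):=Z(y)+\lambda(y)I\succeq0$.
For $X_\star\in\cX_\star$ and $y\in\cY$,
\begin{equation}\label{eq:identity}
h(y)=(\alpha-\tr X_\star)\,\lambda(y)+\ip{X_\star}{W(y)}+\ip{b-\cA X_\star}y,
\end{equation}
and all three terms are nonnegative.
Hence $h\ge\alpha\lambda/2$.
So $h(y)=0$ if and only if $\lambda(y)=0$ and $\ip by=p_\star$, that is, $y\in\cY_\star$.
Fact~\ref{fact}(i) now shows that $\cY_0$ is bounded.

Let $(X_\star,y_\star)$ be strictly complementary, and consider the polyhedron
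\[
\cP:=\{y\in\cY:\ Z(y)X_\star=0,\ \ip{b-\cA X_\star}y=0\}.
\]
By \eqref{eq:identity}, $\cY_\star=\{y\in\cP:Z(y)\succeq0\}$.
Fix $y\in\cY_0$ and abbreviate $h=h(y)$, $W=W(y)$.
Each term of \eqref{eq:identity} is at most $h$, and $W$ is bounded, so
\[
\|Z(y)X_\star\|\lesssim\|W^{1/2}X_\star^{1/2}\|+\lambda(y)=\sqrt{\ip{X_\star}W}+\lambda(y)\lesssim\sqrt h .
\]
By Fact~\ref{fact}(ii), some $y'\in\cP$ has $\|y-y'\|\lesssim\sqrt h$, and therefore $\lambda(y')\lesssim\sqrt h$.
Both $Z(y')$ and $Z(y_\star)$ vanish on the range of $X_\star$, and the rank condition makes $Z(y_\star)$ positive definite on its orthogonal complement.
Thus $Z(y')+\tau Z(y_\star)\succeq0$ for some $0\le\tau\lesssim\sqrt h$.
The point $y'':=(y'+\tau y_\star)/(1+\tau)$ then lies in $\cY_\star$, and $\|y-y''\|\le\|y-y'\|+\tau\|y-y_\star\|\lesssim\sqrt h$.
\end{proof}

We turn to the iterates. Define
\[
h_t:=h(y_t),\qquad \delta_t:=d_t-\frac{\|s_t\|^2}{2\rho},\qquad \Phi_t:=\delta_t+\frac2\beta\,h_t .
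\]
By \eqref{eq:cut}, $d_t\ge\ell_t(y_t)-\ell_t(z_t)=\|s_t\|^2/\rho$. Consequently
\begin{equation}\label{eq:basic}
\|s_t\|^2/\rho\le d_t\qquad\text{and}\qquad 0\le\delta_t\le d_t\le2\delta_t .
\end{equation}
In particular $h_t$ is nonincreasing, so $y_t\in\cY_0$.
Let $G:=\max_{X\in\cX}\|b-\cA X\|$.
Every model $\hat f_t$ is $G$-Lipschitz, and $\|s_t\|\le G$ because the projection in \eqref{eq:saddle} is nonexpansive and fixes $y_t$.
Hence $y_t$, $z_t$, $d_t$ and $\Phi_t$ are bounded.

The next lemma shows that $\delta_t$ controls the potential and all the errors, whichever kind of step is taken.

\begin{lemma}\label{lem:errors}
For every $t$, we have $\derr_{t+1}\lesssim\Phi_t\lesssim\sqrt{\delta_t}$ and $\perr_{t+1}\lesssim\sqrt{\delta_t}$.
Under strict complementarity, $\Phi_t\lesssim\delta_t$.
\end{lemma}

\begin{proof}
Let $y_\star$ be the point of $\cY_\star$ nearest to $y_t$.
By \eqref{eq:cut}, $p_\star\ge\ell_t(y_\star)$ and $f(y_t)=d_t+\ell_t(z_t)\le d_t+\ell_t(y_t)$.
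Subtracting and using \eqref{eq:basic},
\[
h_t\le d_t+\ip{s_t}{y_t-y_\star}\lesssim\delta_t+\sqrt{\delta_t}\,\dist(y_t,\cY_\star).
\]
The distance is bounded, so $\Phi_t\lesssim\sqrt{\delta_t}$.
Under strict complementarity, Lemma~\ref{lem:growth} gives $h_t\lesssim\delta_t+\sqrt{\delta_th_t}$, so $h_t\lesssim\delta_t$ and $\Phi_t\lesssim\delta_t$.

Lemma~\ref{lem:growth} also gives $\derr_{t+1}\lesssim h_{t+1}\le\Phi_t$.
Finally, \eqref{eq:cut} gives $\dist(\cA X_{t+1},\cK)\le\|s_t\|\lesssim\sqrt{\delta_t}$ and
\[
\ip b{y_{t+1}}-\ip C{X_{t+1}}=h_{t+1}-\alpha\lambda(y_{t+1})-h_t+d_t+\ip{s_t}{z_t},
\]
where every term on the right is $\lesssim\sqrt{\delta_t}$ in absolute value.
\end{proof}

\noindent The last lemma is the decrease of the potential.

\begin{lemma}\label{lem:potential}
For every $t$, we have $\delta_t^2\lesssim\Phi_t-\Phi_{t+1}$.
\end{lemma}

\begin{proof}
Let $\sigma_t:=\|s_{t+1}-s_t\|$.
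Since $f(y_{t+1})\le f(y_t)$ and $\hat f_{t+1}\ge\ell_t$, we have $d_{t+1}\le d_t+\ip{s_t}{z_t-z_{t+1}}$.
Substituting $z_t-z_{t+1}=y_t-y_{t+1}+(s_{t+1}-s_t)/\rho$ turns this into
\[
\delta_{t+1}\le\delta_t-\frac{\sigma_t^2}{2\rho}+\ip{s_t}{y_t-y_{t+1}} .
\]
At a null step the last term is zero.
At a descent step it equals $\|s_t\|^2/\rho\le d_t$, while $\frac2\beta(h_t-h_{t+1})\ge2d_t$.
Therefore
\begin{equation}\label{eq:drop}
\Phi_t-\Phi_{t+1}\ge\frac{\sigma_t^2}{2\rho}+
\begin{cases}d_t&\text{at a descent step,}\\0&\text{at a null step.}\end{cases}
\end{equation}
This proves the lemma at a descent step, because $\delta_t^2\lesssim\delta_t\le d_t$.

At a null step, $\|z_{t+1}-z_t\|=\sigma_t/\rho$.
The new model is $G$-Lipschitz and is exact at $z_t$ by \eqref{eq:model}.
Since the descent test failed,
\[
d_{t+1}\le f(y_t)-f(z_t)+G\sigma_t/\rho\le\beta d_t+G\sigma_t/\rho .
\]
Using $\|s_t\|^2-\|s_{t+1}\|^2\le2G\sigma_t$, then $\delta_t-\delta_{t+1}=\Phi_t-\Phi_{t+1}$ and \eqref{eq:drop}, we get
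\[
(1-\beta)d_t\le d_t-d_{t+1}+\frac{G\sigma_t}\rho\le\delta_t-\delta_{t+1}+\frac{2G\sigma_t}\rho\lesssim\sqrt{\Phi_t-\Phi_{t+1}} .
\]
The claim follows because $\delta_t\le d_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $X_t\succeq0$ and $y_t\in\cY$ by construction.
Lemmas~\ref{lem:errors} and~\ref{lem:potential} give a constant $c>0$ with
\[
\Phi_{t+1}\le\Phi_t-c\,\Phi_t^{r+1},
\]
where $r=3$ in general and $r=1$ under strict complementarity.
As long as $\Phi_{t+1}>0$, convexity of $x\mapsto x^{-r}$ yields $\Phi_{t+1}^{-r}\ge\Phi_t^{-r}+rc$.
Hence $\Phi_T\lesssim T^{-1/r}$ for all $T\ge1$.

(a) Take $r=3$.
By Lemma~\ref{lem:potential}, $\sum_{t=T}^{2T-1}\delta_t^2\lesssim\Phi_T\lesssim T^{-1/3}$, so some $t<2T$ has $\delta_t^2\lesssim T^{-4/3}$.
For this $t$, Lemma~\ref{lem:errors} gives $\derr_{t+1},\perr_{t+1}\lesssim\sqrt{\delta_t}\lesssim T^{-1/3}$.
Choose $T$ to be a large constant times $1/\varepsilon^3$, rounded up.

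(b) Take $r=1$.
For every $t\ge1$, Lemma~\ref{lem:errors} gives $\derr_{t+1}\lesssim\Phi_t\lesssim1/t$ and $\perr_{t+1}^2\lesssim\delta_t\le\Phi_t\lesssim1/t$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Write $y=(w_1,w_2,u)$. For \eqref{eq:example} we have $b=(1,1,0)$ and
\[
C-\cA^*y=\begin{pmatrix}-w_1&0&u\\0&-w_2&0\\u&0&-1\end{pmatrix}.
\]
The dual minimizes $w_1+w_2$ subject to $w_1\ge u^2$ and $w_2\ge0$, so $\cY_\star=\{0\}$.
The primal solutions are the feasible matrices with $X_{33}=0$.
They have trace $2$, and $\mathrm{diag}(1,1,0)$ is strictly complementary to $y_\star=0$.
The points $X=I$ and $y=(1,1,0)$ are strictly feasible.

Take $\alpha=4$, $\beta=\frac12$, $\rho=2500$, $k_c=1$ and $k_p=0$.
With $u_0=10^{-3}$ and $x=(1,0,u_0)^\top$, start from
\[
y_0=(u_0^2,0,u_0),\qquad X_0=\bar X_0=xx^\top+e_2e_2^\top,\qquad V_0=e_2 .
\]
The matrix $C-\cA^*y$ has diagonal blocks indexed by $\{1,3\}$ and $\{2\}$.
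If the blocks tie for the top eigenvalue, we select the eigenvector $e_2$.
Since $k_p=0$, every matrix in $\widehat\cX_{t+1}$ is a nonnegative combination of $X_{t+1}$ and $vv^\top$, where $v$ is the eigenvector selected at $z_t$.
Since $\lambda(y)\ge\max\{0,-w_1,-w_2\}$, we also have
\begin{equation}\label{eq:sharp}
h(y)\ge|w_1|+|w_2| .
\end{equation}

\paragraph{An invariant.}
Let $u_t$ be the last coordinate of $y_t$. We show by induction that
\begin{equation}\label{eq:inv}
0<u_t\le u_0,\qquad \Phi_t\le25u_t^2,\qquad 2X_{13}\ge u_tX_{11}\ \text{ for all }X\in\widehat\cX_t .
\end{equation}
At $t=0$ the first and third conditions are clear.
Moreover $h_0=u_0^2$, and $\hat f_0(y)\ge\cL(X_0,y)=2u_0u-u_0^2$ gives $\delta_0\le2u_0^2/\rho$.
So $\Phi_0\le5u_0^2$.

Assume \eqref{eq:inv} at time $t$.
Put $X=X_{t+1}$, $q_t:=2X_{13}$ and $J_t:=X_{33}$, so that $s_t=(1-X_{11},1-X_{22},q_t)$.
By \eqref{eq:basic}, $\|s_t\|^2\le50\rho u_0^2<\frac14$, and hence $X_{11},X_{22}\in[\frac12,\frac32]$.
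Together with \eqref{eq:inv} and $X\succeq0$, this gives
\begin{equation}\label{eq:qJ}
q_t\ge u_t/2,\qquad J_t\ge q_t^2/8 .
\end{equation}
By \eqref{eq:sharp} and \eqref{eq:qJ},
\begin{equation}\label{eq:dlow}
d_t\ge f(y_t)-\ell_t(y_t)\ge\frac{h_t}2+J_t-q_tu_t\ge\frac{h_t}2+\frac{(q_t-4u_t)^2}8-2u_t^2 .
\end{equation}
As $d_t\le2\Phi_t\le50u_t^2$, this forces $q_t\le25u_t$.
So the last coordinate $u'=u_t-q_t/\rho$ of $z_t$ lies in $[0.99u_t,u_t]$, and the same holds for $u_{t+1}$.
This gives the first condition at time $t+1$.

At a null step the second condition persists by \eqref{eq:drop}.
For a descent step, note that \eqref{eq:dlow} gives $h_t\le2d_t+4u_t^2$, so $\Phi_t\le9d_t+16u_t^2$.
Then \eqref{eq:drop} yields
\[
\Phi_{t+1}\le\Phi_t-d_t\le\frac{8\Phi_t+16u_t^2}9\le24u_t^2\le25u_{t+1}^2 .
\]

For the third condition, let $\mu$ be the top eigenvalue of the $\{1,3\}$ block at $z_t$.
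Comparing this block with $\mathrm{diag}(0,-1)$ shows that $|\mu|\le h_t+\|s_t\|/\rho+u'\le\frac12$.
The selected eigenvector $v$ is $e_2$ or a multiple of $(1,0,u'/(1+\mu))$, and $2u'/(1+\mu)\ge u_t\ge u_{t+1}$.
Thus both $vv^\top$ and $X_{t+1}$ satisfy $2X_{13}\ge u_{t+1}X_{11}$, and so does every matrix in $\widehat\cX_{t+1}$.
This completes the induction.

\paragraph{The decay is slow.}
The positive quantities $J_t$, $u_t^2$ and $\Phi_t$ are within constant factors of each other.
Indeed, \eqref{eq:qJ} and \eqref{eq:dlow} give $u_t^2/32\le J_t\le d_t+q_tu_t\le75u_t^2$, while Lemma~\ref{lem:growth} and \eqref{eq:inv} give $u_t^2\lesssim h_t\le\Phi_t\le25u_t^2$.

Write $X_{t+2}=\eta X_{t+1}+\theta vv^\top$ with $\eta,\theta\ge0$, so that $J_{t+1}\ge\eta J_t$.
For some $i\in\{1,2\}$ we have $v_i=0$, and hence $(X_{t+2})_{ii}=\eta(X_{t+1})_{ii}$.
These two diagonal entries are at least $\frac12$ and differ by at most $\sigma_t=\|s_{t+1}-s_t\|$.
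So $\eta>0$ and $1/\eta\le1+2\sigma_t$.
By \eqref{eq:drop},
\[
\frac1{J_{t+1}}-\frac1{J_t}\le\frac{2\sigma_t}{J_t}
\lesssim\frac{\sqrt{\Phi_t-\Phi_{t+1}}}{\Phi_t}
\le\sqrt{\frac1{\Phi_{t+1}}-\frac1{\Phi_t}} .
\]
Summing over $t<T$ and applying the Cauchy--Schwarz inequality gives
\[
1/J_T\lesssim1+\sqrt{T/\Phi_T}\lesssim1+\sqrt{T/J_T},
\]
so $1/J_T\lesssim T+1$.
Therefore, for every $T\ge0$,
\[
\dist(\cA X_{T+1},\cK)=\|s_T\|\ge q_T\ge u_T/2\gtrsim\sqrt{J_T}\gtrsim(T+1)^{-1/2}.
\]
Finally, $\dist(\cA X_0,\cK)=2u_0>0$. \qed

\end{document}
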